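# Nearly tight space bounds for turnstile $\ell_p$ leverage score sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Munteanu and Omlor (2024) showed how to sample the rows of an $n\times d$ matrix with probability at least $\min\{1,ku_i\}$ in one pass over a turnstile stream, where the $u_i$ are the $\ell_p$ leverage scores and $p\in[1,2]$. Their sketch takes $\tilde O(kd^{4-p/2})$ space for $p<2$ and $\tilde O(kd^2)$ space for $p=2$. We determine how far this can be improved, up to logarithmic factors. Suppose that the entries are polynomially bounded integers, $n\ge Ckd\log^3n$, and the expected sample size is at most $n/10$. Then returning the sampled *indices* takes
$$\tilde\Theta\big(d^2+kd^{1+p/4}\big)$$
bits. Returning also the *rows*, with relative error $\varepsilon\le\varepsilon_0$ in the norm that defines the leverage scores, takes
$$\tilde\Theta\big(\min\{nd,\ d^2+kd^{1+p/2}/\varepsilon^p\}\big)$$
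bits. The lower bounds hold for arbitrary one-pass algorithms. The matching algorithms are linear sketches with sample size $\tilde O(kd)$. They extract the sample in polynomial time for $p=2$. For $p<2$ they use an exhaustive search, whose working memory is not counted.

## 1 Introduction

A tall data matrix can often be replaced by a small weighted sample of its rows. For $\ell_p$ regression and related losses, a standard choice is to sample by $\ell_p$ leverage scores. The score of a row $a_i$ of $A\in\mathbb R^{n\times d}$ is the largest share of $\|Az\|_p^p$ that this row can account for. In terms of the dual norm
$$\|v\|_*=\sup\{|vz| : \|Az\|_p\le 1\},$$
it is $u_i=\|a_i\|_*^p$.

In a *turnstile stream*, $A$ starts at zero and receives additive updates to single entries. Neither the rows nor the norm $\|\cdot\|_*$ are known until the stream ends. Munteanu and Omlor [MO24] showed that leverage score sampling is nevertheless possible in one pass. They keep a CountSketch of randomly rescaled rows, move it into a well-conditioned basis afterwards, and extract its heavy rows. We study their sampling problem [MO24, Definition 1.1], with an explicit failure probability.

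**Definition 1.1.** A *$(k,\delta)$-index sampler* is a one-pass turnstile algorithm that returns $S\subseteq[n]$ such that, for every stream and every $i$,
$$\Pr[i\in S]\ge\min\{1,ku_i\}-\delta .$$
A *$(k,\varepsilon,\delta)$-row sampler* also returns a vector $\tilde a_i$ for each $i\in S$, such that
$$\Pr\big[i\in S\text{ and }\|\tilde a_i-a_i\|_*\le\varepsilon\|a_i\|_*\big]\ge\min\{1,ku_i\}-\delta .$$
The *sample size* is the maximum of $\mathbb E|S|$ over all streams.

The error in [MO24] is measured in the $\ell_p$ norm of an $(\alpha,\beta,p)$-well-conditioned basis. The norm $\|\cdot\|_*$ is the basis-free counterpart. By Hölder's inequality, relative error $\varepsilon/(\alpha\beta)$ in their sense implies relative error $\varepsilon$ in ours. For $p=2$, where their basis is nearly orthonormal, the two notions agree up to constants.

To meet Definition 1.1, the algorithm of [MO24] stores $\tilde O(k(\alpha\beta)^p)$ vectors of dimension $d$. With their conditioning bounds, this amounts to $\tilde O(kd^{4-p/2})$ space for $p<2$ and $\tilde O(kd^2)$ for $p=2$. Accurate rows cost a further factor of at least $\varepsilon^{-p}$. They ask whether better conditioning can reduce the powers of $d$. The best outcome of that route would be about $kd$ stored vectors, and thus $kd^2$ space. This leaves a more basic question.

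> **Question 1:** *How much space does turnstile $\ell_p$ leverage score sampling need, regardless of the method? Are the indices cheaper than the rows?*

**Conventions.** Throughout, $p\in[1,2]$, $k\ge2$ is an integer, $d$ exceeds an absolute constant, and $n\ge kd$. The entries of $A$ are integers bounded by $\operatorname{poly}(n)$ at all times. *Space* is the number of bits kept between updates. The final extraction is not charged. Random seeds are counted in our upper bounds and are free in our lower bounds. The tilde hides powers of $\log n$.

### 1.1 Our contributions

We answer Question 1 up to logarithmic factors.

1) Every index sampler with sample size at most $n/10$ needs $\Omega(d^2+kd^{1+p/4}/\log^6d)$ bits, even if the matrix arrives column by column (Theorem 2.1). In particular, for large $n$, no polynomial amount of oversampling brings the space down to $\tilde O(d^2+kd)$.

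2) Every row sampler with sample size at most $n/10$ and $\varepsilon\le\varepsilon_0$ needs $\Omega(\min\{nd,d^2+kd^{1+p/2}/\varepsilon^p\})$ bits (Theorem 2.2). For $p=2$, the row sampler of [MO24] is therefore nearly optimal whenever it is smaller than the input.

3) Linear sketches with sample size $\tilde O(kd)$ attain both bounds (Theorem 2.3). Their extraction takes polynomial time for $p=2$ and is an exhaustive search for $p<2$.

The table shows the resulting space for constant $\varepsilon$, without logarithms and the additive $d^2$.

| | [MO24] | optimal, with rows | optimal, indices only |
|---|---|---|---|
| $p=1$ | $kd^{7/2}$ or more | $kd^{3/2}$ | $kd^{5/4}$ |
| $p=2$ | $kd^{2}$ | $kd^{2}$ | $kd^{3/2}$ |

A sample may have to contain $kd$ rows, each with $d$ coordinates. For $p<2$ and large $k$, the optimal sketch is thus polynomially smaller than the sample written out in full.

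These results concern the sampling problem. They are not lower bounds for regression, which can also be solved without sampling.

### 1.2 Comparison to related work

The closest work is [MO24]. It extends the row sampler of Mahabadi et al. [MRWZ20], who also observed that exact rows cannot be returned in sublinear space. Earlier streaming approaches for $p=2$ and $p=1$ appear in [DMMW12] and [SW11]. All of them look for heavy rows in a single basis. The random rescaling, which we also use, is precision sampling [AKO11].

For matrices that arrive row by row, Cormode et al. [CDW18] find rows of high $\ell_p$ leverage deterministically, and Wang et al. [WWXZ26] give space-efficient subspace embeddings. Sharan et al. [SGW18] prove lower bounds, at most linear in $d$, for approximating leverage scores. The recent lower bounds for $\ell_p$ subspace sketches [Li26] and for weighted graph sparsification [CCY26] address different tasks. For Definition 1.1 we know of no earlier lower bound beyond what standard arguments give: $\Omega(kd)$ for naming the sample, and $\Omega(d^2)$ in the spirit of the rank lower bound of [CW09].

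Our main lower bound uses an information-theoretic direct sum [BJKS04]. The problem embedded in each row is a relative of hidden matching [GKKRW07] and of vector-in-subspace [Raz99, KR11]. With a constant gap, the latter has communication complexity $\Theta(\sqrt d)$ [Wang26], which is too small for our purpose. We need a nearly linear one-way information bound at an angle of about $d^{-1/4}$. Its proof borrows the entropy telescoping known as pinning [Mon08, RT12], used for random linear measurements in [RP19]. It also borrows the principle that typical projections look Gaussian [DF84].

In the upper bounds, decoding by consistency with a random matrix follows [CDD09]. Joint sparse recovery of several columns was studied in [AKKP18], whereas we need a guarantee for every linear combination of the columns. Estimating a squared norm by the inner product of two independent observations is standard in high-dimensional testing [CQ10].

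## 2 Lower bounds, algorithms and technical overview

Both exponents have the same origin. Under noise of size one per coordinate, a vector in $\mathbb R^d$ can be *detected* at length $d^{1/4}$, but it can be *estimated* only at length $d^{1/2}$. A sketch with $m$ rows leaves about $m$ input rows unresolved, and these have $\ell_p^p$ mass about $m$ in each direction. The two lengths then correspond to leverage scores $d^{p/4}/m$ and $d^{p/2}/m$. We now describe how this intuition is turned into theorems. The proofs are in the appendix.

### 2.1 Idea 1: hiding a leverage score in corrupted checksums

The first half of the columns is a random sign matrix with rows $x_i$. The second half holds checksums $Bx_i$, for a random matrix $B$ that the algorithm does not know while it reads the first half. Rows with correct checksums lie in a common subspace. We give at most $m$ random rows the checksum zero. In one further row we corrupt about $\sqrt d$ of the checksums. Up to logarithms, that row has leverage at least $d^{p/4}/m$, so it must be sampled when $m\approx kd^{p/4}$.

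Without the corruption, the row is interchangeable with at least $n/2$ others and is rarely sampled. The sampler must therefore notice the corruption. By the chain rule, $s$ bits of memory hold only $s/m$ bits about this row, even when all other rows with correct checksums are revealed.

### 2.2 Idea 2: cancellation between the corruptions

It remains to show that noticing the corruption requires nearly $d$ bits about the row. Each corrupted checksum can change the likelihood by a constant factor, so a hybrid argument over $\sqrt d$ of them fails. Instead, we differentiate the distribution of the checksums with respect to the corruption rate. The derivative is essentially a sum of bounded centered terms, one per checksum. The covariance of two terms is a nonpositive quantity plus a remainder controlled by a conditional mutual information. The remainders telescope, which gives square root cancellation.

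**Theorem 2.1.** *Every $(k,1/2)$-index sampler with sample size at most $n/10$ uses*
$$\Omega\big(d^2+kd^{1+p/4}/\log^6 d\big)$$
*bits. This holds even if the entries lie in $[-d,d]$ and arrive column by column, and even if the sampling guarantee is required only for rows with $u_i\ge1/k$.*

If rows must be returned, a simpler argument suffices. One late column makes any chosen row heavy, and the sampler must then reveal most of its signs.

**Theorem 2.2.** *There is a constant $\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$, every $(k,\varepsilon,1/2)$-row sampler with sample size at most $n/10$ uses $\Omega(\min\{nd,\ d^2+kd^{1+p/2}/\varepsilon^p\})$ bits.*

### 2.3 Idea 3: conditioning the residual

Let $M$ be the randomly rescaled input. From a sketch with $\tilde O(r)$ rows, we recover one matrix $\hat M$ whose residual $Y=M-\hat M$ satisfies
$$\|Yz\|_2\le\tilde O(r^{1/2-1/p})\,\|Az\|_p\qquad\text{for all }z.$$
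A heavy row of $M$ is now either visible in $\hat M$ or has a large $\ell_2$ leverage score in $Y$. So only $Y$ needs to be conditioned, and only in $\ell_2$, where conditioning loses no power of $d$. A CountSketch [CCF04] of $Y$ then detects or estimates the remaining rows.

**Algorithm 1: Sampling via the residual.** The parameters are $r$, $\theta=k^{-1/p}/2$, $\lambda=C_1r^{1/2-1/p}\log n$ and $\phi=\theta^2/\lambda^2$.

*Sketching stage*

1. Draw $t_i$ uniformly from a fine grid in $(0,1]$. Let $M$ have rows $M_i=c_ia_i$, where $c_i\approx t_i^{-1/p}$.
2. Maintain two sign sketches $\Phi M$ and $\Psi M$, and $O(\log n)$ CountSketches of $M$ with $r$ buckets each.
3. Maintain a sketch of $A$ that yields an approximation $\|\cdot\|_\circ$ of $\|\cdot\|_*$.

*Extraction stage*

4. Recover $\hat M$ from $\Phi M$. Subtract it from the other sketches of $M$ to obtain sketches of $Y$.
5. Compute estimates $\tilde Y_i$ of the rows of $Y$ and $\tilde\tau_i$ of their $\ell_2$ leverage scores.
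6. For indices, return $S=\{i:\|\hat M_i\|_\circ\ge\theta\text{ or }\tilde\tau_i\ge\phi/3\}$.
7. For rows, return $S=\{i:\|\hat M_i+\tilde Y_i\|_\circ\ge\theta\}$ and $\tilde a_i=(\hat M_i+\tilde Y_i)/c_i$.

**Theorem 2.3.** *For suitable $r$, Algorithm 1 gives*

1) *a $(k,1/n)$-index sampler with $\tilde O(d^2+kd^{1+p/4})$ bits and sample size $O(kd\log^3n)$;*
2) *for $\varepsilon\in(0,1)$, a $(k,\varepsilon,1/n)$-row sampler with $\tilde O(d^2+kd^{1+p/2}/\varepsilon^p)$ bits and $\mathbb E|S|=O(1+k\log n\sum_iu_i)=O(kd\log n)$.*

*With probability $1-O(n^{-2})$, the set $S$ contains every $i$ with $t_i\le ku_i$, and in 2) all returned rows have relative error at most $\varepsilon$. For $p=2$, the extraction takes polynomially many arithmetic operations.*

## 3 Applications

The theorems also settle the space needed to list the rows of high leverage, which are the usual candidates for outliers.

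**Corollary 3.1.** *Let $n\ge Ckd\log^3n$ for a large constant $C$. Consider the task of returning, with probability $2/3$, at most $n/10$ indices that include all $i$ with $u_i\ge1/k$. Its one-pass turnstile space complexity is $\tilde\Theta(d^2+kd^{1+p/4})$.*

*Proof.* For the lower bound, discard any list that is too long and apply Theorem 2.1. For the upper bound, every such $i$ has $t_i\le ku_i$. Apply Theorem 2.3, and bound $|S|$ by Markov's inequality. ∎

Coreset constructions also need the inclusion probabilities, to use as inverse weights. Like the sampler of [MO24], the row sampler supplies estimates of them. See Remark E.5.

## 4 Conclusion

For large $k$, the optimal exponent of $d$ in turnstile $\ell_p$ leverage score sampling is $1+p/4$ for indices and $1+p/2$ for rows. The sampler of [MO24] is nearly optimal in space for rows at $p=2$, and can be improved polynomially in all other cases. We do not know whether the optimal space can be combined with polynomial extraction time when $p<2$.

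## A Preliminaries

The letters $C$ and $c$ denote positive absolute constants. Entropy and mutual information are measured in nats. We use the following known facts.

**(F1)** For $p\in[1,2]$, we have $\sum_iu_i\le d$. This follows from the existence of Lewis weights [Lew78].

**(F2)** Let $f$ be a real function of independent uniform signs. Suppose that at every point, the squared changes of $f$ under single flips sum to at most $v$. Then $\Pr[|f-\mathbb Ef|>y]\le2\exp(-y^2/v)$ [BLM13, Theorem 5.3]. Hence $\|f-\mathbb Ef\|_{L^q}\le C\sqrt{qv}$ for $q\ge1$.

**(F3)** An $m\times D$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C(\sqrt m+\sqrt D)$ with probability at least $1-2e^{-D}$ [Ver18, Theorem 4.4.5].

**(F4)** Say that a matrix *preserves* a set if it keeps all squared Euclidean norms in that set within a factor $1\pm0.1$. Let $h\ge\ln n$, and fix at most $e^h$ subspaces of $\mathbb R^n$ of dimension at most $h$. A normalized sign matrix with $Ch$ rows and $Ch$-wise independent entries preserves their union with probability at least $1-n^{-2}$. This is [CW09, Theorem 2.2] with the usual net argument.

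**(F5)** For a class of sets of VC dimension $O(d)$, the empirical frequencies in $C(d+\log n)$ independent samples are all within $0.02$ of the true probabilities, with probability at least $1-n^{-2}$ [Ver18, Section 8.3; BLM13].

**(F6)** Suppose that $\Phi$ preserves all $4r$-sparse vectors and that $v$ is $r$-sparse. Given $\Phi v+y$, the $j$-th iterate of CoSaMP is within distance $2^{-j}\|v\|_2+15\|y\|_2$ of $v$ [NT09, Theorem 4.1].

## B Tools for the analysis

Let $D$ be large. For a small constant $c_0$, fixed in Lemma B.1, put
$$\Delta=\frac{c_0D}{\ln^3D},\qquad T=\Big\lfloor\frac{\Delta}{6\ln D}\Big\rfloor .$$
A distribution $\mu$ on $\{\pm1\}^D$ is *$\Delta$-dense* if $\mu(x)\le e^\Delta2^{-D}$ for all $x$.

A *random check* is a vector $b=(\sigma+\sigma')/2$, where $\sigma,\sigma'\in\{\pm1\}^D$ are independent and uniform. For every $x\in\{\pm1\}^D$, the integer $\langle b,x\rangle$ has the parity of $|\operatorname{supp}b|$. Let $\nu_b$ be the uniform distribution on the integers of this parity in $[-\sqrt D,\sqrt D]$. There are at least $\sqrt D-1$ of them.

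The first lemma says that under a dense distribution, every central value of a random checksum remains plausible.

**Lemma B.1.** *Let $\mu$ be $2\Delta$-dense, and let $q_b$ be the law of $\langle b,x\rangle$ for $x\sim\mu$. With probability at least $1-1/D$ over a random check $b$, we have $\nu_b\le4q_b$ pointwise.*

*Proof.* Let $\chi_b(\omega)=\mathbb E_\mu e^{\mathrm i\omega\langle b,x\rangle}$. Its mean over $b$ is $\chi(\omega)=\cos^{2D}(\omega/2)$. Put $\omega_0=\sqrt{32\ln D/D}$.

*High frequencies.* Let $\omega_0\le|\omega|\le\pi/2$, and let $H$ be the Hamming distance between two independent samples of $\mu$. Density and Hoeffding's inequality give $\Pr[H<D/4]\le e^{2\Delta-D/8}\le D^{-8}$. Therefore
$$\mathbb E_b|\chi_b(\omega)|^2=\mathbb E\cos^{2H}\omega\le\mathbb Ee^{-H\omega^2}\le2D^{-8}.$$
By Markov's inequality, the integral of $|\chi_b|$ over these frequencies is at most $D^{-2}$, except with probability $5D^{-2}$.

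*Low frequencies.* For a unit vector $v$ and $y>0$, density gives $\mathbb E_\mu e^{y|\langle v,x\rangle|}\le2e^{2\Delta+y^2/2}$. Jensen's inequality with the best $y$ yields $\mathbb E_\mu|\langle v,x\rangle|\le3\sqrt\Delta$. Treating real and imaginary parts separately, we obtain
$$\big\|\mathbb E_\mu[x\,e^{\mathrm i\omega\langle b,x\rangle}]\big\|_2\le6\sqrt\Delta .$$
Flipping $\sigma_l$ subtracts from $\chi_b(\omega)$ the quantity
$$(1-\cos\omega)\,\chi_b(\omega)+\mathrm i\,\sigma_l\sin\omega\;\mathbb E_\mu[x_le^{\mathrm i\omega\langle b,x\rangle}],$$
and likewise for $\sigma'_l$. For $|\omega|\le\omega_0$, the squared moduli of these $2D$ changes sum to $O(D\omega_0^4+\omega_0^2\Delta)=O(\omega_0^2\Delta)$.

Apply (F2) to the real and imaginary parts with $q=2\ln D$. By Minkowski's inequality,
$$\Big\|\int_{-\omega_0}^{\omega_0}|\chi_b-\chi|\,d\omega\Big\|_{L^q}\le C\omega_0^2\sqrt{q\Delta}\le C'\sqrt{c_0/D}.$$
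The integral exceeds $e$ times this bound with probability at most $e^{-q}=D^{-2}$. Choose $c_0$ such that $eC'\sqrt{c_0}\le0.1$.

*Inversion.* Let $w\in\operatorname{supp}\nu_b$. Since $\langle b,x\rangle-w$ is always even,
$$q_b(w)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm i\omega w}\chi_b(\omega)\,d\omega .$$
On the other hand, Stirling's formula gives
$$\frac1\pi\int_{-\pi}^{\pi}e^{-\mathrm i\omega w}\chi(\omega)\,d\omega=\frac{2}{4^D}\binom{2D}{D+w}\ge\frac{0.4}{\sqrt D}.$$
Also $\chi(\omega)\le e^{-D\omega^2/4}\le D^{-8}$ for $\omega_0\le|\omega|\le\pi$. Outside the two exceptional events, we thus have $q_b(w)\ge0.3/\sqrt D\ge\nu_b(w)/4$ for all such $w$. ∎

We now define the *checksum experiment* with corruption rate $\eta$. Draw $x\sim\mu$ and a uniform $\kappa\in\{T+1,\dots,2T\}$. Let $B$ have $\kappa$ independent random checks $b_j$ as its rows. Independently for each $j$, set $w_j=\langle b_j,x\rangle$ with probability $1-\eta$, and otherwise draw $w_j$ from $\nu_j:=\nu_{b_j}$. Let $P_\eta$ be the law of $(\kappa,B,w)$.

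**Lemma B.2.** *If $\mu$ is $\Delta$-dense and $\eta\le1/2$, then $\operatorname{TV}(P_0,P_\eta)\le C\eta\sqrt{T\ln D}$.*

*Proof.* The probabilities $P_\eta$ are polynomials in $\eta$. It suffices to show that $\|\partial_\eta P_\eta\|_1=O(\sqrt{T\ln D})$ for each $\eta\in(0,1/2]$. Fix such an $\eta$, and for now also fix $\kappa$.

*Step 1: conditional laws.* For $j\notin J\subseteq[\kappa]$, let $q_j^J$ be the law of $w_j$ given $B$ and $w_J$. It depends only on $b_j$ and $(b_l,w_l)_{l\in J}$. Call it *good* if $\nu_j\le8q_j^J$.

The vector $w_J$ takes at most $(2D+1)^{2T}\le e^\Delta/D$ values. So, except with probability $1/D$, its realized value has probability at least $e^{-\Delta}$ given $B$. In that case the posterior of $x$ is $2\Delta$-dense by Bayes' rule. This posterior is independent of $b_j$. Lemma B.1 and $1-\eta\ge1/2$ show that $q_j^J$ is good with probability at least $1-2/D$. Define
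$$\psi_j^J=\mathbf 1[q_j^J\text{ is good}]\Big(\frac{\nu_j(w_j)}{q_j^J(w_j)}-1\Big).$$
Then $-1\le\psi_j^J\le7$ and $\mathbb E[\psi_j^J\mid B,w_J]=0$. We omit the superscript when $J=[\kappa]\setminus\{j\}$.

*Step 2: the derivative.* We have
$$P_\eta(w\mid B)=\mathbb E_\mu\prod_j\big((1-\eta)\mathbf 1[w_j=\langle b_j,x\rangle]+\eta\,\nu_j(w_j)\big).$$
The product rule gives
$$(1-\eta)\,\partial_\eta P_\eta(w\mid B)=\sum_jP_\eta(w_{-j}\mid B)\big(\nu_j(w_j)-q_j(w_j)\big).$$
Where $q_j$ is good, the $j$-th term equals $P_\eta(w\mid B)\psi_j$. The rest of that term has expected $\ell_1$ norm at most $2\cdot2/D$. Hence
$$\mathbb E_B\|\partial_\eta P_\eta(\cdot\mid B)\|_1\le2\,\mathbb E\Big|\sum_j\psi_j\Big|+\frac{8\kappa}D.\tag{1}$$

*Step 3: covariances.* Let $K=\{3,\dots,\kappa\}$, $\alpha_1=\psi_1^K$ and $\alpha_2=\psi_2^K$. Since $\alpha_2$ is a function of $(B,w_{-1})$, we have $\mathbb E\psi_1\alpha_2=0$. Likewise $\mathbb E\alpha_1\psi_2=0$.

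Given $x$ and $(b_l,w_l)_{l\in K}$, the variables $\alpha_1$ and $\alpha_2$ are independent and identically distributed. Thus $\mathbb E\alpha_1\alpha_2\ge0$. By Cauchy–Schwarz and symmetry,
$$\mathbb E\psi_1\psi_2=\mathbb E(\psi_1-\alpha_1)(\psi_2-\alpha_2)-\mathbb E\alpha_1\alpha_2\le\mathbb E(\psi_1-\alpha_1)^2 .$$

Write $q=q_1$ and $q'=q_1^K$. If both are good, then, with sums over $\operatorname{supp}\nu_1$,
$$\mathbb E[(\psi_1-\alpha_1)^2\mid B,w_{-1}]=\sum\frac{\nu_1^2(q-q')^2}{q\,q'^2}\le64\sum\frac{(q-q')^2}{\max\{q,q'\}}\le256\sum(\sqrt q-\sqrt{q'})^2 .$$
The last sum is at most $\operatorname{KL}(q\|q')$. The remaining case has probability at most $4/D$, and always $|\psi_1-\alpha_1|\le8$.

Let $H_\kappa=H(w_1\mid w_2,\dots,w_\kappa,b_1,\dots,b_\kappa)$. Then
$$\mathbb E\operatorname{KL}(q\|q')=I(w_1;w_2\mid B,w_K)=H_{\kappa-1}-H_\kappa .$$
By exchangeability,
$$\mathbb E\Big(\sum_j\psi_j\Big)^2\le49\kappa+256\kappa^2\big(H_{\kappa-1}-H_\kappa+1/D\big).\tag{2}$$

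*Step 4: telescoping.* The $H_\kappa$ are nonincreasing and lie in $[0,\ln(2D+1)]$. Since $\kappa\le2T\le D$, the average of (2) over $\kappa$ is $O(T\ln D)$. Averaging (1) and applying Jensen's inequality completes the proof. ∎

## C Lower bound for sampling indices

Let $D=\lfloor(d-1)/2\rfloor$. Consider a sampler with $s$ bits of space, sample size at most $n/10$, and random bits $R$. The first $D$ columns of the input form a uniform matrix $X\in\{\pm1\}^{n\times D}$ with rows $x_i$. Let $\Pi$ be the memory after these columns, and let $\pi$ be an independent uniform permutation of $[n]$. Entries always arrive in a fixed column-by-column order. Unused columns are zero.

**Lemma C.1.** *For $1\le m\le n/2$ there is $j\in[m]$ with the following properties. Put*
$$i^*=\pi(j),\qquad N=\{\pi(l):l<j\},\qquad x=x_{i^*},\qquad V=\big(\Pi,R,\pi,(x_{\pi(l)})_{l>j}\big).$$

1) *$I(x;V)\le s/m$.*
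2) *If the remaining columns are determined by $X$, $N$ and independent randomness, then $\Pr[i^*\in S]\le1/5$.*

*Proof.* By the chain rule,
$$\sum_{j=1}^mI\big(x_{\pi(j)};\Pi\mid R,\pi,(x_{\pi(l)})_{l>j}\big)\le H(\Pi)\le s .$$
Choose $j$ with the smallest term. Since $x$ is independent of the conditioning variables, this term equals $I(x;V)$.

For 2), condition on $X$, $N$, $R$ and the additional randomness. This fixes $S$, while $i^*$ is uniform on $[n]\setminus N$. So $\Pr[i^*\in S]\le\mathbb E|S|/(n/2)\le1/5$. ∎

**Proof of Theorem 2.1.** In each construction below, the input and $i^*$ are independent of $R$. The sampling guarantee therefore gives
$$\Pr[i^*\in S]\ge\tfrac12\Pr[u_{i^*}\ge1/k].\tag{3}$$

*The term $d^2$.* Take $m=D$ and a uniform $l\in[D]$. Append a copy of column $l$ with its entries in $N$ set to zero. Then append the unit vectors $e_i$, $i\in N$, in increasing order of $i$. By Lemma C.1, $\Pr[i^*\in S]\le1/5$.

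Now negate the entry of the copied column in row $i^*$. Then $e_{i^*}$ lies in the column space, so $u_{i^*}=1$ and $\Pr[i^*\in S]\ge1/2$.

In both cases, the event $i^*\in S$ is the same function of $V$, $l$ and that entry. By Pinsker's inequality and the independence of the coordinates $x(l)$ of $x$,
$$0.3\le\mathbb E\big|\mathbb E[x(l)\mid V,l]\big|\le\sqrt{2I(x;V)/D}\le\sqrt{2s}/D .$$
Thus $s=\Omega(d^2)$.

*The main term.* Let $\eta=c_1/\sqrt{T\ln D}$, with $c_1$ so small that the bound in Lemma B.2 is at most $0.1$. For a small constant $c_2$, put
$$\rho=\eta T=\Theta\big(\sqrt D/\ln^{5/2}D\big),\qquad m=\lfloor c_2k\rho^{p/2}\rfloor\in[1,n/2].$$
Draw $\kappa$ and $B$ as in the checksum experiment, and append $\kappa\le D$ columns. Row $i$ receives

- zeros, if $i\in N$;
- a vector $w$, if $i=i^*$;
- the checksums $Bx_i$, otherwise.

In the *clean* case $w=Bx$, and Lemma C.1 gives $\Pr[i^*\in S]\le0.2$. In the *corrupted* case, $w$ is generated from $x$ with corruption rate $\eta$.

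We first show that the corrupted row is heavy. Let $g=w-Bx$. Given $x$ and $B$, the events $|g_j|\ge\sqrt D/2$ are independent, and each has probability at least $\eta/3$. By Chernoff's bound and (F3), with probability $1-o(1)$,
$$\|g\|_2^2\ge\rho D/16\qquad\text{and}\qquad\|B^{\top}g\|_2\le C\sqrt D\,\|g\|_2 .$$
Consider $z=(-B^\top g,\ g)$. Coordinate $i$ of $Az$ equals $\|g\|_2^2$ for $i=i^*$, equals $-\langle x_i,B^\top g\rangle$ for $i\in N$, and is zero otherwise. The rows in $N$ are independent of $(B,g)$. Since $p\le2$, each of them contributes at most $\|B^\top g\|_2^p$ to $\|Az\|_p^p$ in conditional expectation. By Markov's inequality, with probability at least $0.98$,
$$u_{i^*}\ge\frac{\|g\|_2^{2p}}{\|g\|_2^{2p}+100m\|B^\top g\|_2^p}\ge\frac1{1+100m(4C/\sqrt\rho)^p}\ge\frac1{1+k/2}\ge\frac1k ,$$
provided that $c_2$ is small enough. By (3), $\Pr[i^*\in S]\ge0.49$.

The event $i^*\in S$ is the same function of $(V,\kappa,B,w)$ in both cases. So the two laws of this tuple have total variation distance at least $0.29$.

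Now suppose that $s\le m\Delta/25$. Let $\mu_V$ be the law of $x$ given $V$, and let
$$E_V=\{y:\mu_V(y)>e^{\Delta-1}2^{-D}\}.$$
The variable $\ln(2^D\mu_V(x))$ has mean $I(x;V)\le\Delta/25$, and its negative part has mean at most $1$. Hence
$$\mathbb E\,\mu_V(E_V)\le\frac{\Delta/25+1}{\Delta-1}\le0.05 .$$
Remove the mass of $\mu_V$ on $E_V$ and spread it uniformly over the cube. The result is $\Delta$-dense and lies within distance $\mu_V(E_V)$ of $\mu_V$. Apply Lemma B.2 to it, for each value of $V$. The distance between the clean and corrupted cases is then at most $0.05+0.1+0.05<0.29$, a contradiction. Therefore
$$s>m\Delta/25=\Omega\big(kd^{1+p/4}/\log^{3+5p/4}d\big).$$
Since $3+5p/4\le6$, the theorem follows. ∎

## D Lower bound for sampling rows

**Proof of Theorem 2.2.** Keep $D=\lfloor(d-1)/2\rfloor$. For a small constant $c$, let
$$m=\big\lfloor\min\{n/2,\ ckD^{p/2}/\varepsilon^p\}\big\rfloor .$$
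A row sampler is an index sampler, so Theorem 2.1 gives $s=\Omega(d^2)$. It remains to show that $s=\Omega(mD)$ when $m\ge D$.

First insert a uniform $X\in\{\pm1\}^{m\times D}$, and let $\Pi$ be the resulting memory. Then draw $i^*\in[m]$ uniformly and complete the input to
$$A=\begin{pmatrix}X&e_{i^*}\\ L\,I_D&0\\ 0&\mathbf 1_{k-1}\end{pmatrix},\qquad L=\big\lceil\sqrt D\,(m/D)^{1/p}\big\rceil,$$
padded with zeros. This uses $m+D+k-1\le n$ rows. The last displayed column shows that $u_{i^*}\ge1/k$.

For $z=(y,\zeta)$, we have $|a_{i^*}z|\le D^{1-1/p}\|y\|_p+|\zeta|$. The two lower blocks of $A$ thus give
$$\|a_{i^*}\|_*\le\sqrt D\,m^{-1/p}+(k-1)^{-1/p}.$$
By (F3), with probability at least $0.99$, every $z=(y,0)$ satisfies
$$\|Az\|_p\le m^{1/p-1/2}\|Xy\|_2+LD^{1/p-1/2}\|y\|_2\le Cm^{1/p}\|y\|_2 .$$
Let $\tilde x$ consist of the first $D$ coordinates of $\tilde a_{i^*}$. With probability at least $0.49$, this vector is returned and satisfies
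$$\|\tilde x-x_{i^*}\|_2\le Cm^{1/p}\,\varepsilon\|a_{i^*}\|_*\le C\big(\varepsilon+(2c)^{1/p}\big)\sqrt D\le\sqrt D/4,$$
if $\varepsilon_0$ and $c$ are small enough. In that case, the signs of $\tilde x$ differ from $x_{i^*}$ in at most $D/16$ places.

A Hamming ball of this radius has measure at most $e^{-D/3}$, and $\tilde x$ is a function of $(\Pi,R,i^*)$. Fano's inequality and the independence of the rows of $X$ give
$$0.49D/3-\ln2\le I(x_{i^*};\Pi,R,i^*)\le s/m .$$
Thus $s=\Omega(mD)$. ∎

## E Analysis of Algorithm 1

Let $Q\in[n^2,2n^2)$ be a power of two, let $h=\lceil Cd\ln n\rceil$, and assume $r\ge h$. The $t_i$ are $h$-wise independent and uniform on $\{1/Q,2/Q,\dots,1\}$. Let $c_i$ be $t_i^{-1/p}$ rounded up to a multiple of $1/Q$. Then, for $y\ge0$,
$$t_i^{-1/p}\le c_i\le2t_i^{-1/p},\qquad\min\{1,y\}-1/Q\le\Pr[t_i\le y]\le y .$$
All sketching matrices are independent of each other and of the $t_i$. *With high probability* means with probability $1-O(n^{-2})$. We write $\operatorname{tail}_r(y)$ for the Euclidean norm of $y$ after deleting its $r$ largest entries in absolute value.

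The first lemma controls the rescaling for all $z$ at once.

**Lemma E.1.** *With high probability, $\operatorname{tail}_r(Mz)\le12\sqrt{\ln n}\;r^{1/2-1/p}\|Az\|_p$ for all $z$.*

*Proof.* Associate with $z$ the set of pairs $(i,y)$, with $y$ on the grid, such that $y\le|a_iz|^p$. This set is determined by the position of $z$ relative to at most $2nQ$ affine hyperplanes. So there are $n^{O(d)}$ such sets.

Fix one of them, and let $Z$ count the $i$ for which $(i,t_i)$ belongs to it. Then $\mathbb EZ\le\|Az\|_p^p$ for each associated $z$. For the integer $u=\max\{h,\lceil6\,\mathbb EZ\rceil\}$, $h$-wise independence gives
$$\Pr[Z\ge u]\le\frac{(\mathbb EZ)^h/h!}{\binom uh}\le\Big(\frac{e\,\mathbb EZ}{u}\Big)^h\le2^{-h}.$$
By a union bound, with high probability none of these events occurs.

Given $j\ge h$ and $Az\ne0$, rescale $z$ so that $6\|Az\|_p^p=j$. Fewer than $j$ indices satisfy $t_i\le|a_iz|^p$. So the $j$-th largest entry of $Mz$ in absolute value is less than $2=2(6/j)^{1/p}\|Az\|_p$. This bound is invariant under rescaling. Sum its square over $r<j\le n$, using $j^{-2/p}\le r^{1-2/p}/j$. ∎

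**Lemma E.2.** *From a linear sketch of $M$ with $\tilde O(r)$ rows, one can compute $\hat M$ such that, with high probability, $Y=M-\hat M$ satisfies*
$$\|Yz\|_2\le(\lambda/2)\|Az\|_p\quad\text{for all }z.\tag{4}$$
*For $p=2$ this takes polynomial time.*

*Proof.* Let $\Phi$ be a sign matrix with $O(r\log n)$ rows. Call an $n\times d$ matrix $W$ *admissible* if $\Phi$ preserves all vectors $Wz+v$ with $v$ being $4r$-sparse. By (F4), $M$ is admissible with high probability.

Search the finitely many possible values of $M$ for an admissible $\hat M$ with $\Phi\hat M=\Phi M$. Fix $z$, and let $v$ consist of the $r$ largest entries of $Mz$. Then
$$0.9\,\|\hat Mz-v\|_2^2\le\|\Phi(\hat Mz-v)\|_2^2=\|\Phi(Mz-v)\|_2^2\le1.1\operatorname{tail}_r(Mz)^2 .$$
So $\|Yz\|_2\le3\operatorname{tail}_r(Mz)$, and Lemma E.1 gives (4).

For $p=2$ we avoid the search. A sign sketch of $A$ yields the row space $E_0$ of $A$, and a Euclidean norm $f$ on $E_0$ with $\|Az\|_2/2\le f(z)\le\|Az\|_2$. Note that $\|Mz\|_2\le2\sqrt Q\|Az\|_2$. By admissibility, (F6) and Lemma E.1, $O(\log n)$ iterations of CoSaMP recover any $Mz$ from $\Phi Mz$ with error at most $\gamma f(z)$, where $\gamma=O(\sqrt{\log n})$.

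We proceed in rounds $j=0,1,\dots$, using the inner product of $f$ on the domain. In round $j$, decode $Mz$ for each $z$ in an orthonormal basis of the subspace $E_j$. Extend the results linearly to a map $\hat M^{(j)}$ on $E_j$. The residual $M-\hat M^{(j)}$ has squared Frobenius norm at most $\gamma^2\dim E_j$ on $E_j$.

A fresh sign sketch with $O(d+\log n)$ rows preserves the range of this residual. Let $E_{j+1}$ be spanned by the right singular vectors of the sketched residual whose singular values exceed $2\gamma$. Then $\dim E_{j+1}\le\frac12\dim E_j$. On the orthogonal complement of $E_{j+1}$ in $E_j$, set $\hat M=\hat M^{(j)}$. The residual there has operator norm at most $3\gamma$.

After $O(\log d)$ rounds, these orthogonal pieces exhaust $E_0$. Set $\hat M=0$ on $\ker A$. By Cauchy–Schwarz, $\|Yz\|_2=O(\gamma\sqrt{\log d})\|Az\|_2$, which is (4) for large $C_1$. Applying (F4) with $n^2$ in place of $n$ covers the union bound over the rounds. ∎

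Condition on $Y$ satisfying (4). The rows of $Y$ and $\hat M$ then lie in the row space of $A$. Let $\Psi$ have $O(d+\log n)$ rows, and put $G=(\Psi Y)^\top\Psi Y$. By (F4), with high probability,
$$0.9\,Y^\top Y\preceq G\preceq1.1\,Y^\top Y .$$
On the row space of $Y$, define $\langle v,v'\rangle_G=vG^+v'^\top$, with norm $\|\cdot\|_G$. Let $\tau_i=\|Y_i\|_G^2$. The bounds on $G$ and (4) give
$$\sum_i\tau_i\le2d,\qquad\sum_i\langle Y_i,v\rangle_G^2\le2\|v\|_G^2,\qquad\|v\|_*\le\lambda\|v\|_G .\tag{5}$$

The next lemma contains the gap between detection and estimation.

**Lemma E.3.** *From $O(\log n)$ CountSketches with $r$ buckets, one can compute $\tilde\tau_i$ and $\tilde Y_i$ such that, with high probability, for all $i$,*
$$|\tilde\tau_i-\tau_i|\le\tau_i/2+12\sqrt d/r,\qquad\|\tilde Y_i-Y_i\|_G\le9\sqrt{d/r}.$$

*Proof.* Use pairwise independent buckets and signs. The bucket of $i$, multiplied by the sign of $i$, equals $Y_i+g$. Here $g$ is a signed sum of the colliding rows. By (5),
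$$\mathbb Eg=0,\qquad\mathbb E\langle g,v\rangle_G^2\le2\|v\|_G^2/r,\qquad\mathbb E\|g\|_G^2\le2d/r .$$

For two independent sketches, $\langle Y_i+g,Y_i+g'\rangle_G$ has mean $\tau_i$ and variance at most $4\tau_i/r+4d/r^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$4\sqrt{\tau_i/r}+4\sqrt d/r\le\tau_i/2+12\sqrt d/r .$$
Let $\tilde\tau_i$ be the median over $O(\log n)$ independent pairs.

Next, $\|g\|_G\le3\sqrt{d/r}$ with probability at least $7/9$. With high probability, for every $i$ this holds in a majority of the sketches. Let $\tilde Y_i$ be any estimate within $6\sqrt{d/r}$ of a majority of the estimates. Such an estimate exists, and the triangle inequality gives the claim. This selection rule is essentially that of [MO24]. ∎

**Lemma E.4.** *A linear sketch of $A$ with $O(d+\log n)$ rows yields, with high probability, a norm on the row space of $A$ satisfying $\|v\|_*\le\|v\|_\circ\le\Gamma\|v\|_*$, where $\Gamma=O(\sqrt{\log n})$.*

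*Proof.* It suffices to find a function $f$ with $\|Az\|_p/\Gamma\le f(z)\le\|Az\|_p$, and to set $\|v\|_\circ=\sup\{|vz|:f(z)\le1\}$. For $p=2$, (F4) gives a Euclidean $f$, and $\|\cdot\|_\circ$ is computable in polynomial time.

For general $p$, take independent copies of $\xi=\sum_i\sigma_ic_i'a_i$. The signs are $4$-wise independent, and the $c'_i$ are built from fresh pairwise independent $t'_i$. Fix $y=Az$ with $\|y\|_p=1$.

The events $t_i'\le|y_i|^p$ have probabilities that sum to a number in $[1-1/n,1]$. By Bonferroni's inequality, one of them occurs with probability at least $0.49$, and then $\sum_i(c'_iy_i)^2\ge1$. The Paley–Zygmund inequality gives
$$\Pr[|\xi z|\ge1/2]\ge0.49\cdot3/16>0.09 .$$

With probability at least $0.99$, all $t_i'>|y_i|^p/100$. In that case $(c_i'y_i)^2\le400|y_i|^p/t_i'$. Since $\mathbb E[1/t'_i]\le1+\ln Q$, Markov's inequality gives
$$\Pr[|\xi z|\ge C\sqrt{\log n}]\le0.02 .$$

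The sets $\{\xi:|\xi z|\ge1\}$, for $z\in\mathbb R^d$, form a class of VC dimension $O(d)$. By (F5), for all $z$ at once, the $95$th percentile of $|\xi z|$ lies between $\|Az\|_p/2$ and $C\sqrt{\log n}\|Az\|_p$. Divide it by $C\sqrt{\log n}$ to obtain $f$. ∎

**Proof of Theorem 2.3.** The sketches consist of $\tilde O(r)$ vectors, each with $d$ entries of $O(\log n)$ bits. The seeds take $\tilde O(r)$ bits. So the space is $\tilde O(rd)$. If the value of $r$ chosen below exceeds $n$, store $A$ and sample exactly instead.

Assume the conclusions of the four lemmas and (5). Their failure adds at most $1$ to $\mathbb E|S|$. Call $i$ a *target* if $t_i\le ku_i$. This has probability at least $\min\{1,ku_i\}-1/Q$, and every target satisfies $\|M_i\|_*\ge k^{-1/p}=2\theta$.

Conversely, $\|M_i\|_*\ge\theta/(2\Gamma)$ implies $t_i\le(8\Gamma)^pku_i$. Hence, unconditionally,
$$\mathbb E\,\big|\{i:\|M_i\|_*\ge\theta/(2\Gamma)\}\big|\le64\,\Gamma^2k\sum_iu_i .\tag{6}$$

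*1) Indices.* Take $r=h+\lceil Ckd^{p/4}\log^2n\rceil$. Since
$$\phi=\frac{(r/k)^{2/p}}{4C_1^2\,r\log^2n},$$
we have $\phi\ge72\sqrt d/r$ and $1/\phi=O(k\log^2n)$. Lemma E.3 thus gives $|\tilde\tau_i-\tau_i|\le\tau_i/2+\phi/6$.

A target has $\|\hat M_i\|_*\ge\theta$ or $\|Y_i\|_*\ge\theta$. In the first case, $\|\hat M_i\|_\circ\ge\theta$. In the second case, (5) gives $\tau_i\ge\phi$, and so $\tilde\tau_i\ge\phi/3$. Either way, $i\in S$.

Now let $i\in S$. If $\tilde\tau_i\ge\phi/3$, then $\tau_i\ge\phi/9$. Otherwise $\|\hat M_i\|_*\ge\theta/\Gamma$. Then $\|M_i\|_*\ge\theta/(2\Gamma)$, or else (5) gives $\tau_i\ge\phi/(4\Gamma^2)$. Since $\sum_i\tau_i\le2d$, only $O(\Gamma^2d/\phi)=O(kd\log^3n)$ indices satisfy one of these lower bounds on $\tau_i$. The other indices are counted by (6) and (F1).

*2) Rows.* Take $r=h+\lceil Ckd^{p/2}\varepsilon^{-p}\log^3n\rceil$, and put $\tilde M_i=\hat M_i+\tilde Y_i$. By (5) and Lemma E.3,
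$$\|\tilde M_i-M_i\|_*\le9\lambda\sqrt{d/r}=9C_1\sqrt d\,r^{-1/p}\log n\le\frac{\varepsilon\theta}{2\Gamma}.\tag{7}$$
A target has $\|\tilde M_i\|_\circ\ge2\theta-\theta/2\ge\theta$, so it is returned.

Every $i\in S$ has $\|M_i\|_*\ge\theta/\Gamma-\theta/(2\Gamma)=\theta/(2\Gamma)$. By (7), $\|\tilde M_i-M_i\|_*\le\varepsilon\|M_i\|_*$. Dividing by $c_i$ gives the required error bound. The sample size follows from (6) and (F1).

For $p=2$, every extraction step above takes polynomial time. ∎

**Remark E.5 (weights).** By (7), $\|\tilde M_i-M_i\|_\circ\le\varepsilon\theta/2$. So the row sampler returns $i$ if $\|M_i\|_\circ\ge(1+\varepsilon/2)\theta$, and only if $\|M_i\|_\circ\ge(1-\varepsilon/2)\theta$. Conditionally on a norm $\|\cdot\|_\circ$ as in Lemma E.4, it follows that
$$\Pr[i\in S]=(1\pm O(\varepsilon))\min\{1,(\|a_i\|_\circ/\theta)^p\}\pm1/n .$$
For $i\in S$ we also have $\|\tilde a_i\|_\circ=(1\pm\varepsilon)\|a_i\|_\circ$. The main term can therefore be computed from the output up to a factor $1\pm O(\varepsilon)$.
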